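# An Optimal Work-Based Algorithm for Metrical Task Systems of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm for Metrical Task Systems (MTS) is *work-based* if its distribution is a function of the current work vector alone. To be competitive, such an algorithm must stay on the unsupported states of that vector. We ask whether its competitive ratio can be bounded in terms of the number $w$ of these states, however large the metric. We give an explicit work-based algorithm that is $O(w^2)$-competitive on every metric. This order is optimal among all randomized algorithms. The result strengthens the $O(w^2)$ bound of Bubeck, Coester and Rabani for chasing sets of size $w$, whose algorithm depends on the history. Our algorithm regularizes over the connected components of the sublevel sets of the work vector. We also show that the current state cannot be forgotten. If the state must be a function of the work vector and a random seed, the optimal ratio on worst-case $n$-point metrics is $\Theta(\log n)$ for every fixed $w\ge2$.

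## 1 Introduction

Suppose that you run a food truck. Each morning the city sends a short list of sites where you may park, with a fee for each, and you pay the fee plus the cost of driving there. Your accountant keeps one number for each site on today's list: the least you could have spent so far, had you planned to end up there. Do these numbers and a map tell you how likely you should be to park at each site? Or does it matter how the numbers came about?

This is a metrical task system [1], and the accountant's numbers describe its *work vector*. Abernethy, Bartlett, Buchbinder and Stanton [2] studied *work-based* algorithms, whose distribution depends on nothing else. They conjectured that this restriction costs nothing, and used regularization to design such algorithms for the uniform metric.

A competitive work-based algorithm puts no probability on a *supported* state, one whose work value is attained by moving there from another state at the last moment. Its real choices are the unsupported states, and we call their number the *width*. The bounds of [2] count all $n$ states, which suggests a question.

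*Can a work-based algorithm have a competitive ratio that depends only on the width? If so, can it match algorithms that remember the past?*

The difficulty is that unsupported states can drift, split and disappear. An algorithm with memory can give them weights and follow them around. A work-based algorithm must recover its weights from a snapshot. The weights must also barely react to states of tiny probability, which the adversary can disturb almost for free.

**Prior Work**

In terms of $n$, the randomized ratio of MTS is $O(\log^2n)$ [3]. Mirror descent with a regularizer defined directly on the metric attains this bound [4], and it is tight on some metrics [5].

Inputs of width $w$ include the problem of chasing sets of size $w$ [6], which is equivalent to traversing layered graphs of width $w$ [7, 8]. Burley [9] obtained the deterministic ratio $O(w2^w)$ with an algorithm that uses the work vector and its own position. Coester and Tudose [10] recently showed that the deterministic ratio is $\Theta(2^w)$. With randomization, Ramesh [11] obtained $O(w^{13})$. Bubeck, Coester and Rabani improved this to $O(w^2)$ [12], and proved that every randomized algorithm for chasing sets of size $w$ has ratio $\Omega(w^2)$ on some metric [5].

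The algorithm of [12] runs mirror descent on the tree of paths that led to the current layer. Both the tree and the distribution depend on the history. For unweighted layered graphs, Bai, Coester and Cosson [13] maximize an entropy afresh in each round, again on the explored tree. Sellke's functional Steiner point [14] depends only on the work function, but needs convex costs in a normed space. For general $w$ we know of no earlier work-based bound independent of $n$.

**Our Contributions** We answer both questions positively. In Section 2 we attach a tree to every work vector. In Section 3 we regularize over this tree and obtain a closed-form work-based algorithm that is $O(w^2)$-competitive, with no additive term (Theorem 1). Thus, for the worst case at a given width, the conjecture of [2] holds up to a constant factor.

The tree is the single-linkage tree of cluster analysis [15], and the regularizer is a Tsallis entropy, familiar from bandit problems [16]. The resulting power weights resemble Algorithm 1 of [2] and the Odd-Exponent algorithm [17]. The main new step is to pay for a regularizer that changes with the work vector (Section 3.3).

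To follow a sequence of distributions cheaply, an algorithm still consults its current state. In Section 3.4 we show that this memory is necessary, and determine the price of dropping it for fixed $w$ (Theorem 2).

### 1.1 Preliminaries

Let $\delta$ be a metric on $[n]$. We write $\Delta_n$ for the probability simplex and $\mathrm{dist}_\delta$ for the Earth Mover Distance.

**The Problem** The algorithm starts at state 1. In round $t$ it sees a cost vector $\mathbf c^t\in[0,\infty]^n$ with at least one finite entry, and chooses $\mathbf p^t\in\Delta_n$. It pays the *service cost* $\mathbf p^t\cdot\mathbf c^t$ and the *movement cost* $\mathrm{dist}_\delta(\mathbf p^{t-1},\mathbf p^t)$. It is $C$-competitive if its total cost is at most $C\cdot\mathrm{OPT}$ plus a constant independent of the input sequence.

**The Work Vector** Set
$$W^0_i=\delta(1,i),\qquad W^t_i=\min_j\{W^{t-1}_j+c^t_j+\delta(i,j)\}.$$
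These vectors are 1-Lipschitz and nondecreasing in $t$, and $\mathrm{OPT}=\min_iW_i^T$. An algorithm is work-based if $\mathbf p^t=\mathbf p(\mathbf W^t)$ for a fixed map $\mathbf p$.

**Definition 1.** *A state $i$ is* supported *if $W_i=W_j+\delta(i,j)$ for some $j\ne i$. It is* exposed *if $W_i<W_j+\delta(i,j)/3$ for all $j\neq i$. An input has* width at most $w$ *if each $\mathbf W^t$ has at most $w$ unsupported states.*

For example, the width is at most $w$ if each cost vector has at most $w$ finite entries. Exposed states are unsupported. By repeatedly descending to a lower state, we find for every $i$:

- a *source* of $i$, that is, an unsupported $j$ with $W_i=W_j+\delta(i,j)$;
- an exposed state $i^*$ with $W_i\ge W_{i^*}+\delta(i,i^*)/3$.

## 2 A Framework for Inputs of Bounded Width

Fix an input of width at most $w$, and put $k=2w$. Our algorithm will use only exposed states, so it is enough to bound its movement.

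**Lemma 1.** *If each $\mathbf p^t$ is concentrated on the exposed states of $\mathbf W^t$, then the total service cost is at most the total movement cost plus $2\,\mathrm{OPT}$.*

*Proof.* An unsupported state of $\mathbf W^t$ has $W_i^t=W_i^{t-1}+c_i^t$. The service cost is therefore
$$\sum_t\mathbf p^t\cdot(\mathbf W^t-\mathbf W^{t-1})=\mathbf p^T\cdot\mathbf W^T+\sum_t(\mathbf p^{t-1}-\mathbf p^t)\cdot\mathbf W^{t-1}.$$
The last sum is at most the movement cost, since work vectors are 1-Lipschitz. We also have $\delta(i,j)\le W^T_i+W^T_j$. Comparing an exposed $i$ with a minimizer of $\mathbf W^T$ gives $W_i^T\le \mathrm{OPT}+(W_i^T+\mathrm{OPT})/3$, so $W_i^T\le2\,\mathrm{OPT}$. ∎

### 2.1 The Merge Tree of a Work Vector

Give each pair of states the height
$$\eta(i,j)=\max\Big\{W_i,\;W_j,\;\frac{W_i+W_j}2+\frac{\delta(i,j)}6\Big\}.$$
For a *level* $s\in\mathbb R$, let $G_s$ be the graph on $\{i:W_i\le s\}$ whose edges are the pairs of height at most $s$. Let $\mathcal C_s$ be its set of components. The definition and the triangle inequality give
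$$\eta(i,j)\le W_i+\delta(i,j),\qquad \eta(i,i^*)=W_i,\qquad \eta(i^*,j)\le\eta(i,j).\tag{1}$$
Similarly, $\eta(i,j)=W_i$ when $j$ is a source of $i$. By (1), every component contains an exposed state, and any two of its states are joined by a path whose interior states are exposed.

Run Kruskal's algorithm on the exposed states with edge weights $\eta$, breaking ties by a fixed rule. Its merges form a binary tree, the *merge tree*. A leaf $i$ has height $h_i=W_i$. The internal node $v$ created by an edge $ij$ has height
$$h_v=\frac{W_i+W_j}2+\frac{\delta(i,j)}6>\max\{W_i,W_j\}.\tag{2}$$
The components of $G_s$ correspond to the maximal nodes of height at most $s$. We write $u\preceq v$ if $u$ is $v$ or a descendant of $v$.

### 2.2 A First Bound using a Potential Function

We first pass to continuous time. Let $U$ be the set of states that are unsupported in $\mathbf W^{m-1}$ or in $\mathbf W^m$. For $t\in[m-1,m]$, put
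$$W_i(t)=\min_{j\in U}\big\{(m-t)W_j^{m-1}+(t-m+1)W_j^m+\delta(i,j)\big\}.$$
This path is continuous, piecewise linear and nondecreasing, and it passes through every $\mathbf W^m$. Each $\mathbf W(t)$ is 1-Lipschitz and has at most $k$ unsupported states. As time passes, $G_s(t)$ only loses vertices and edges.

Choose finitely many *breakpoints* so that between them all $W_i$ and $\eta(i,j)$ are affine and keep their order, and the exposed states and the merge tree are fixed. Dots denote time derivatives between breakpoints. Let
$$E(t)=\max_{i\text{ exposed}}\dot W_i(t).$$
By (2), every node satisfies $0\le\dot h_v\le E$.

The next estimate is in the spirit of Burley's analysis [9]. We will apply it only to exponentially small error terms.

**Lemma 2.** $\int_0^TE\,dt\le4^k\,\mathrm{OPT}$.

*Proof.* Define
$$\Phi(\mathbf W)=\min_{x_1,\dots,x_k\in[n]}\Big\{W_{x_1}+\sum_{l=2}^k4^{1-l}\max_{m<l}\big[W_{x_l}-W_{x_m}-\delta(x_l,x_m)/3\big]\Big\}.$$
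The terms after any given term have, in total, less than a third of its weight.

A minimizing tuple contains only unsupported states. Indeed, replacing $x_l$ by a source at distance $r>0$ lowers term $l$ by at least $2r/3$ and raises each later term by at most $4r/3$.

It also contains every exposed state $z$. Otherwise its $k$ entries take at most $k-1$ values, so some $x_l$ repeats an earlier entry and term $l$ is nonnegative. Replacing $x_l$ by $z$ turns this term into $-r$, where
$$r=\min_{m<l}\big[W_{x_m}+\delta(z,x_m)/3-W_z\big]>0.$$
By the triangle inequality, each later term rises by at most $r$. This contradicts minimality.

Outside finitely many times, the minimizing tuple and the inner maximizers can be chosen locally constant. Entry $l$ then contributes at least $\frac23 4^{1-l}\dot W_{x_l}$ to $\dot\Phi$. Hence $\dot\Phi\ge4^{-k}E$. Finally, $\Phi(\mathbf W^0)=0$, and a constant tuple gives $\Phi(\mathbf W^T)\le\mathrm{OPT}$. ∎

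## 3 A Work-Based Algorithm via Regularization

We first define the algorithm and bound its movement by two rates. One rate measures rising leaves, and the other rising internal nodes. We then show that the second is small on average. We finish with algorithms that also forget their state.

### 3.1 Regularizing over Sublevel Sets

Put $\lambda=10^6w$ and $\beta=1-1/\lambda$; we do not optimize constants. Our rule is
$$\mathbf p(\mathbf W)=\underset{\mathbf p\in\Delta_n}{\operatorname{argmin}}\Big(\mathbf p\cdot\mathbf W-\int_{\mathbb R}\sum_{C\in\mathcal C_s}\big(p(C)^\beta-p(C)\big)\,ds\Big).\tag{3}$$
The regularizer rewards spreading probability over different components, at every level. The minimizer has a closed form.

> **Algorithm 1**
>
> 1. Input: $\mathbf W,\lambda$.
> 2. Build the merge tree. At each leaf $i$, set $\psi_i=W_i$ and $d_i=0$.
> 3. From the bottom up, at each node $v$ with children $u,u'$, set
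> $$b_u=h_v-\psi_u,\quad b_{u'}=h_v-\psi_{u'},\quad d_v=(b_u^\lambda+b_{u'}^\lambda)^{1/\lambda},\quad \psi_v=h_v-d_v.$$
> 4. Walk down from the root, moving from $v$ to its child $u$ with probability $q_u=(b_u/d_v)^\lambda$. Output the distribution of the leaf reached.

With two exposed states $i,j$, the rule is $p_i\propto(\delta(i,j)/3+W_j-W_i)^\lambda$. In general it reads only the values and mutual distances of the exposed states.

Let $p_v$ be the probability that the walk visits $v$, and let $\pi_v$ be its final distribution when started at $v$. Note that $d_u\le b_u\le d_v$, and that $b_u>0$ by (2).

**Lemma 3.**

(a) *Algorithm 1 outputs the unique minimizer in (3), and the minimum is $\psi_{\rm root}$. Both are continuous in $\mathbf W$.*

(b) *If $u\preceq v$ and $s\ge h_v$, then $(p_u/p_v)^{1/\lambda}(s-\psi_v)\le s-\psi_u\le s-\psi_v$.*

(c) *Every leaf $i\preceq v$ has $W_i\ge\psi_v$. If $v$ has at most $k$ leaves, the lowest one has $W_i\le\psi_v+d_v/40$.*

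*Proof.* (a) Let $C\in\mathcal C_s$ correspond to the node $v$. We claim that
$$\max_{\pi\text{ a distribution on }C}\int_{-\infty}^s\sum_{C'\in\mathcal C_r}\pi(C')^\beta\,dr=s-\psi_v,\tag{4}$$
with $\pi_v$ as the only maximizer.

Moving mass from a non-exposed $i$ to $i^*$ increases the integrand on $[W_{i^*},W_i)$ and changes nothing elsewhere. So a maximizer lives on the leaves, where the objective equals
$$s-h_v+\sum_{u\prec v}(h_{\mathrm{parent}(u)}-h_u)\,\pi(u)^\beta.$$
We show by induction that the sum has maximum $d_v$. If the children of $v$ receive masses $q$ and $q'$, its best value is $q^\beta b_u+(q')^\beta b_{u'}$. By Hölder's inequality this is at most $d_v$, with equality only at $(q_u,q_{u'})$. This proves (4).

For large $s$, the objective in (4) is $s$ minus the objective in (3). The objectives are jointly continuous in the distribution and in $\mathbf W$, so uniqueness gives continuity.

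(b) If $u$ is a child of $v$, then $s-\psi_u=(s-h_v)+q_u^{1/\lambda}d_v$ and $s-\psi_v=(s-h_v)+d_v$. Iterate along the path from $u$ to $v$.

(c) Apply (b) with $s=h_v$. Some leaf has $p_i/p_v\ge1/k$, and $k^{-1/\lambda}\ge39/40$. ∎

**Theorem 1.** *On every metric and every input of width at most $w$, Algorithm 1 has cost $O(w^2)\cdot\mathrm{OPT}$.*

We prove this in the next two subsections.

### 3.2 Bounding the Movement

For an internal node $v$ with children $u,u'$, let $\sigma_v=q_u^\beta+q_{u'}^\beta-1$. Then $0\le\sigma_v\le2^{1/\lambda}-1\le1/\lambda$. Put $g_x=p_x^\beta$ for a leaf $x$ and $g_x=p_x^\beta\sigma_x$ for an internal node $x$. Our two rates are
$$A=\sum_{x\text{ leaf}}g_x\dot h_x,\qquad B=\sum_{x\text{ internal}}g_x\dot h_x.$$

**Lemma 4.** *Between breakpoints:*

(a) *$\dot\psi_{\rm root}=A-B$, and $p_u|\dot\psi_u|\le A+B$ for every node $u$;*

(b) *$b_u|\dot p_u|\le2\lambda(A+B)$ for every node $u$ other than the root;*

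(c) *the speed of $\mathbf p$ in $\mathrm{dist}_\delta$ is at most $12\lambda k(A+B)$.*

*Proof.* Treat the node heights as independent variables. Step 3 gives $\partial\psi_v/\partial\psi_u=q_u^\beta$ and $\partial\psi_v/\partial h_v=-\sigma_v$. So for $x\preceq v$,
$$\partial\psi_v/\partial h_x=\pm g_x/p_v^\beta,$$
with the plus sign exactly when $x$ is a leaf. This proves (a).

Call a movement of mass between two distributions on the leaves of an internal node $v$ a *transfer at $v$*. We will write $\dot{\mathbf p}$ as a sum of transfers such that, for every $R>0$,
$$\text{the transfers at nodes with }d_v\ge R\text{ have total rate at most }2\lambda(A+B)/R.\tag{5}$$

Fix a node $x$, and let $x=v_0,v_1,\dots,v_m$ be its path to the root. For a node $v$ with children $u,u'$,
$$\frac{\partial q_u}{\partial b_u}=\frac{\lambda q_u^\beta q_{u'}}{d_v},\qquad \frac{\partial\mathbf p}{\partial q_u}=p_v(\pi_u-\pi_{u'})=\frac{p_v}{q_{u'}}(\pi_u-\pi_v).$$
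Put $a_j=p_{v_j}^{1/\lambda}/d_{v_j}$ for $1\le j\le m$, and $a_{m+1}=0$. The proper ancestors of $x$ contribute to $\partial\mathbf p/\partial h_x$ the vector
$$\mp\lambda g_x\sum_{j=1}^ma_j(\pi_{v_{j-1}}-\pi_{v_j})=\mp\lambda g_x\sum_{j=1}^m(a_j-a_{j+1})(\pi_x-\pi_{v_j}).$$
For $j<m$ we have $a_{j+1}=p_{v_j}^{1/\lambda}/b_{v_j}\le a_j$. So the transfers at $v_j$ and above have total rate $\lambda g_xa_j\le\lambda g_x/d_{v_j}$.

If $x$ is internal, with children $u,u'$, there is one more transfer, at $x$ itself. Its rate is
$$\frac{\lambda p_x}{d_x}\big|q_{u'}(q_u^\beta-q_u)-q_u(q_{u'}^\beta-q_{u'})\big|\le\frac{\lambda p_x\sigma_x}{d_x}\le\frac{\lambda g_x}{d_x}.$$
Multiplying by $\dot h_x$ and summing over $x$ proves (5).

Only transfers at proper ancestors of $u$ change $p_u$, and these nodes have $d_v\ge b_u$. This gives (b).

By (2) and Lemma 3(c), the edge that creates a node $x$ has length at most $6d_x$. Route each transfer along these edges. The edge of $x$ is used only by transfers at nodes $v\succeq x$, so by (5) it costs at most $12\lambda(A+B)$. There are fewer than $k$ edges, which gives (c). ∎

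### 3.3 Paying for a Changing Regularizer

Since $\psi_{\rm root}$ is continuous, starts at 0 and ends at most at $\mathrm{OPT}$,
$$\int_0^T(A-B)\,dt\le\mathrm{OPT}.\tag{6}$$
We need a similar bound on $\int(A+B)$. There is no useful pointwise comparison of $B$ with $A$, because a leaf of negligible probability can control the height of the root. Instead we charge each rise of an internal node to an earlier period.

Call an internal node $v$ *balanced* if both children satisfy $b_u\ge0.9\,d_v$, that is, $q_u\ge0.9^\lambda$. Put
$$\theta=(41/42)^\lambda,\qquad S=\sum_{v\text{ balanced}}p_v\dot h_v,\qquad\Gamma=A+S/\lambda+k\theta E.$$
An unbalanced node has $\sigma_v\le0.9^{\lambda-1}\le2\theta$. Every node has $p_v^\beta\le2p_v+2^{1-\lambda}$, as one sees by comparing $p_v$ with $2^{-\lambda}$. Hence
$$B\le2S/\lambda+2k\theta E,\qquad A+B\le2\Gamma.\tag{7}$$

Let $v$ be balanced at a time $t$ that is not a breakpoint. Let $y$ be its lowest leaf, and put $s_0=h_v$ and $\rho=d_v/40$, all evaluated at time $t$. For $\tau\le t$, let $K(\tau)$ be the component of $y$ in $G_{s_0}(\tau)$. It contains all the leaves of $v$. We say that the pair $(v,t)$ is *pending at $\tau$* if
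$$W_i(\tau)>s_0-42\rho\qquad\text{for all }i\in K(\tau).$$
Since $\psi_v=s_0-40\rho$, this means that the region around $v$ has already risen almost to its position at time $t$.

The next two lemmas show that little is pending at any one time, and that a node can have large probability only if $\Gamma$ accumulated while it was pending.

**Lemma 5.** *No pair is pending at time 0. For every $\tau$,*
$$\int_\tau^T\sum_{v:\,(v,t)\text{ pending at }\tau}\frac{\dot h_v(t)}{d_v(t)}\,dt\le42k.$$

*Proof.* We use nested nets of the unsupported states of $\mathbf W(\tau)$. For each $R\in\{2^j:j\in\mathbb Z\}$, let $N(R)\supseteq N(2R)$ be a maximal set of these states with pairwise distances at least $R$. Call a point of $N(R)$ *crowded* if another point of $N(R)$ lies at distance less than $2^9R$. Let $m_R$ be the number of crowded points.

A crowded point in $N(2^{10}R)$ has such a neighbor outside $N(2^{10}R)$, and no two of them share a neighbor. So $m_R\le2\big(|N(R)|-|N(2^{10}R)|\big)$, and
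$$\sum_Rm_R\le20k.\tag{8}$$

*Each pending pair separates two crowded points.* Let $(v,t)$ be pending at $\tau$, and define its *scale* $R$ by $R\le\rho<2R$. Let $y_1,y_2$ be the lowest leaves of the two children of $v$. Balance and Lemma 3(c) give $W_{y_i}(t)\le s_0-35\rho$.

A source of $y_i$ at time $\tau$ lies in $K(\tau)$, so its value exceeds $s_0-42\rho$. It is therefore within $7\rho$ of $y_i$, and some $z_i\in N(R)$ is within $8\rho$ of $y_i$. By (1), $\eta(y_i,z_i)<s_0$ at time $t$. Just below level $s_0$, then, $z_i$ lies in the component of $y_i$, and these two components differ. In particular $z_1\ne z_2$. This is impossible for $\tau=0$, when only one state is unsupported.

Both $z_i$ lie in $K(t)\subseteq K(\tau)$, so
$$s_0-84R<W_{z_i}(\tau)\le s_0.$$
At time $\tau$ they are joined in $K(\tau)$ by a path of unsupported states. By the definition of $\eta$, each step has length less than $6\cdot42\rho<504R$. Rounding the path to nearest points of $N(R)$ shows that $z_1$ and $z_2$ are crowded.

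*Counting.* Fix $R$ and a level $s$. Let $Z_s$ be the set of crowded $z\in N(R)$ with $s-84R<W_z(\tau)\le s$. The components of $G_s(t)$ partition $Z_s$, where a point that has left the graph counts as a singleton. This partition only becomes finer with time.

Whenever the node of a pending pair of scale $R$ rises through $s$, a class splits. If several nodes rise through $s$ together, remove them from the top down; each node being counted still splits a class. So there are at most $|Z_s|$ such crossings.

Integrating over $s$, the total rise at scale $R$ is at most $\int|Z_s|\,ds=84R\,m_R$. Divide by $d_v\ge40R$ and apply (8). ∎

By monotonicity, continuity and Lemma 5, the times at which $(v,t)$ is not pending form a nonempty closed interval $[0,t_0]$.

**Lemma 6.** *For every $v$ that is balanced at time $t$,*
$$p_v(t)\le\theta+\frac{840}{d_v(t)}\int_{t_0}^t\Gamma(\tau)\,d\tau.$$

*Proof.* Put $a=s_0-41\rho=\psi_v(t)-\rho$. For $s\ge s_0$ and $\tau\le t$, let $u$ be the node corresponding to the component of $y$ in $G_s(\tau)$. By Lemma 3(c),
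$$\psi_u(\tau)\le W_y(\tau)\le s_0-39\rho.\tag{9}$$
With $p_u$ and $\psi_u$ evaluated at time $\tau$, define
$$\xi=\frac{s-a}{s-\psi_u},\qquad f(s,\tau)=\frac{s-a}\lambda\,p_u\,\xi^\lambda,\qquad F(\tau)=\min_{s\ge s_0}f(s,\tau).$$
We will show that $F$ is continuous, that $F(t_0)\le\theta\rho$ and $F(t)\ge p_v\rho$, and that $F$ grows at rate at most $21\Gamma$. Since $\rho=d_v/40$, this proves the lemma.

*Continuity.* A child $u$ and its parent $x$ satisfy $p_u/b_u^\lambda=p_x/d_x^\lambda$. So $f$ does not jump when $s$ and a node height cross. Now fix an $s$ that is not a value of any $\eta(i,j)$ at a breakpoint. Then $G_s$ is constant near each breakpoint, and $f(s,\cdot)$ is continuous there by Lemma 3(a) and (4). By (9), $\ln f$ is Lipschitz in $s$ uniformly in $\tau$, so $f$ is jointly continuous. Since $f\to\infty$ uniformly as $s\to\infty$, the minimum is attained and $F$ is continuous.

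*The endpoints.* At time $t_0$, the component $K(t_0)$ contains a state of value at most $s_0-42\rho$. Taking $s=s_0$ gives $\xi\le41/42$, so $F(t_0)\le41\rho\theta/\lambda\le\theta\rho$.

At time $t$ we have $v\preceq u$ for every $s\ge s_0$. Lemma 3(b) and Bernoulli's inequality give
$$f(s,t)\ge\frac{s-a}\lambda\,p_v\Big(1+\frac\rho{s-\psi_v}\Big)^\lambda\ge p_v\rho.$$

*The growth rate.* With $u$ held fixed,
$$\partial_sf=p_u\xi^\lambda\Big(1+\frac1\lambda-\xi\Big),\qquad\partial_\tau f=\xi^{\lambda+1}\Big(\frac{s-\psi_u}\lambda\,\dot p_u+p_u\dot\psi_u\Big).$$
Let $\tau$ lie between breakpoints, and let $s$ minimize $f(\cdot,\tau)$. The right derivative in $s$ is nonnegative, so $\xi\le1+1/\lambda$ and $\xi^{\lambda+1}\le3$. Either $s-\psi_u\le b_u$, or $u$ is the root and $\dot p_u=0$. Lemma 4 and (7) give
$$\partial_\tau f\le9(A+B)\le18\,\Gamma.$$
If $s>h_u$ or $\dot h_u=0$, we keep $s$ fixed as time advances. The upper right derivative of $F$ is then at most $18\Gamma$.

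Otherwise $s=h_u$ and $\dot h_u>0$, and we let $s$ follow $h_u$. This adds the term $\partial_sf\cdot\dot h_u$. We claim that
$$\partial_sf\cdot\dot h_u\le S/\lambda+3k\theta E\le3\Gamma.\tag{10}$$

After discarding finitely many times, we may assume $s>s_0$. Let $u_0\prec u$ be the node of the component of $y$ just below level $s$. Let $P$ be the path from the parent of $u_0$ to $u$. All nodes of $P$ have height $s$ and rise at the same speed. Put $r=p_{u_0}/p_u$ and $\xi_0=(s-a)/(s-\psi_{u_0})$. Then
$$\xi=r^{1/\lambda}\xi_0,\qquad 1+1/\lambda\le\xi_0\le41/39.$$
The identity expresses the continuity of $f$. The lower bound holds because the left derivative in $s$ is nonpositive. The upper bound holds because (9) also applies to $u_0$.

If $r<0.9^\lambda$, then $\xi<41/42$, so $\partial_sf\le2\theta$ and (10) holds.

Suppose instead that $r\ge0.9^\lambda$. At every node of $P$, the child leading to $u_0$ has $q\ge0.9^\lambda$. At an unbalanced node of $P$, the other child must therefore have probability less than $\theta$. There are two cases.

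- If $P$ has no balanced node, then $p_u-p_{u_0}\le k\theta$. Since $\xi\ge(1+1/\lambda)r$, we get $\partial_sf\le3p_u(1-r)\le3k\theta$.
- Otherwise, the highest balanced node $x$ of $P$ satisfies $p_u\le p_x+k\theta$. The function $\xi^\lambda(1+1/\lambda-\xi)$ has maximum $1/\lambda$, attained at $\xi=1$. So $\partial_sf\le p_x/\lambda+k\theta$, while $p_x\dot h_u=p_x\dot h_x\le S$.

In both cases (10) follows from $\dot h_u\le E$. Thus the continuous function $F$ has upper right derivative at most $21\Gamma$ outside a finite set. Since $\Gamma$ is bounded, $F(t)-F(t_0)\le21\int_{t_0}^t\Gamma$. ∎

*Proof of Theorem 1.* Multiply Lemma 6 by $\dot h_v(t)$, sum over balanced nodes, and integrate over $t$. Exchanging the two time integrals and applying Lemma 5 gives
$$\int_0^TS\le k\theta\int_0^TE+840\cdot42\,k\int_0^T\Gamma\le36000\,k\int_0^T\Gamma.$$
By (6), (7), Lemma 2 and the choice of $\lambda$,
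$$\int_0^T\Gamma\le\mathrm{OPT}+\frac3\lambda\int_0^TS+3k\theta\,4^k\,\mathrm{OPT}\le2\,\mathrm{OPT}+\frac12\int_0^T\Gamma.$$
Hence $\int_0^T\Gamma\le4\,\mathrm{OPT}$.

By Lemma 4(c) and (7), the continuous path $\mathbf p(\mathbf W(t))$ has length at most $96\lambda k\,\mathrm{OPT}$. It passes through every $\mathbf p^t$, so this bounds the movement cost. By Lemma 1, the total cost is at most $(192\lambda k+2)\,\mathrm{OPT}=O(w^2)\,\mathrm{OPT}$. ∎

### 3.4 Forgetting the Current State

To run Algorithm 1, one samples the next state from an optimal coupling of consecutive distributions, conditioned on the current state. One might hope to avoid this as well. Call an algorithm *strongly work-based* if its state in round $t$ is $f_\omega(\mathbf W^t)$, where $\omega$ is a random seed drawn once.

**Theorem 2.** *On every $n$-point metric, some strongly work-based algorithm is $O(w^2\log n)$-competitive on inputs of width at most $w$. On some $n$-point metrics, every strongly work-based algorithm has ratio $\Omega(\log n)$ on inputs of width at most 2.*

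*Proof.* For the upper bound we use the rounding of Kleinberg and Tardos [18], in the form noted by Charikar [19], with the tree embedding of [20]. It gives a random map $\varphi:\Delta_n\to[n]$ such that $\varphi(\mathbf p)$ has law $\mathbf p$ and
$$\mathbb E\,\delta(\varphi(\mathbf p),\varphi(\mathbf p'))\le O(\log n)\,\mathrm{dist}_\delta(\mathbf p,\mathbf p')$$
for all $\mathbf p,\mathbf p'$. Apply it to the output of Algorithm 1.

The lower bound adapts the expander argument of Linial, London and Rabinovich [21]. Take a regular graph of bounded degree on $[n]$ whose random walk has all nontrivial eigenvalues at most $1-\gamma$ in absolute value, for a constant $\gamma>0$. Let $\delta$ be its path metric and $D$ its diameter.

Let $x_t,y_t$ be independent stationary random walks. In round $t$, give each $i\in\{x_t,y_t\}$ the cost $D+t-W_i^{t-1}$, and give all other states infinite cost. By induction, these costs are nonnegative and
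$$W_i^t=D+t+\min\{\delta(i,x_t),\delta(i,y_t)\}.$$
So the width is at most 2 and $\mathrm{OPT}=D+T$.

A competitive algorithm must almost surely choose $x_t$ or $y_t$. Fix its seed. For $x\ne y$, let $\chi_t(x,y)$ be $1$ if it chooses $x$ when $(x_t,y_t)=(x,y)$, and $-1$ if it chooses $y$. Put $\chi_t(x,x)=0$. The work vector is symmetric in $x_t$ and $y_t$, so $\chi_t$ is antisymmetric and has mean zero. The product walk obeys the same eigenvalue bound, and therefore
$$\mathbb E\big[\chi_t(x_t,y_t)\,\chi_{t+1}(x_{t+1},y_{t+1})\big]\le1-\gamma.$$
The product vanishes with probability at most $2/n$. It therefore equals $-1$ with probability at least $\gamma/2-1/n$.

In that event the algorithm changes walks and moves at least $\delta(x_t,y_t)-1$. Since the degree is bounded, $\delta(x_t,y_t)=\Omega(\log n)$ with probability $1-o(1)$. The expected cost is thus $\Omega(T\log n)$. Averaging over the seed shows that some fixed input has this expected cost. Now let $T\to\infty$. ∎

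## 4 Conclusions and Open Problems

On inputs of width $w$, a distribution computed from the work vector alone achieves the optimal worst-case ratio $\Theta(w^2)$. The work vector supplies both the linear term of the objective and the tree on which we regularize. The current state is a different kind of memory: without it, a dependence on $n$ returns already at width 2.

Theorem 1 concerns the worst case over metrics, and makes no claim of optimality on a particular metric. Algorithm 1 also needs an upper bound on the width. Can one work-based rule serve all widths at once? Can it be made conservative in the sense of [2], so that a cost at one state never lowers the probability of another?

Finally, work functions of the server problem can have arbitrarily many unsupported configurations, even with two servers. Is there a work-based server algorithm whose ratio depends only on the number of servers?
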